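# The Exact Memory–Regret Exponent of In-Context Learning with Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention and state-space models (SSMs) are compared by the memory they need to reach a given regret. We ask what the task itself requires. In the routed in-context regression problem of Arda, Cayci and Eryilmaz, consider all predictors that carry $\frac\mu2\log_2T$ bits between tokens. We prove that their optimal cumulative Bayes regret has exponent

$$\max\Big\{1-\frac{\mu}{P},\ \frac{P+1-\mu}{2P+3},\ 0\Big\},$$

where $P$ is the regression dimension plus the number of pending predictions. The first term is the cost of storing accurate answers. The second appears when accumulating evidence competes with those answers for memory. It is attained by a predictor that repeatedly erases and relearns its belief, and every optimal predictor in this regime has polynomially large error spikes. For predictors without access to the time index, $2P+3$ is replaced by a number between $2P$ and $2P+1$.

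## 1 Introduction

A sequence model carries a recurrent state, a convolution buffer or a key–value cache from one token to the next. Arda et al. (2026) compare these mechanisms on in-context linear regression with *routing*, where a response can arrive after the regressor that generated it. They score models by cumulative Bayes regret and divide the work into evidence assembly, belief maintenance and addressing. Their memory comparisons count real-valued entries, concern particular architecture classes, and isolate one bottleneck at a time.

How small can the regret of *any* predictor be when all three operations share a fixed number of bits? The three costs need not add. Since regret is summed over time, a predictor may move bits between operations, predicting badly for a while in order to learn.

**Contributions.** We determine the optimal regret exponent at every logarithmic bit budget, for all three routes of Arda et al. with fixed dimension, lag and number of keys. Matching floors and constructions give three lessons.

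- **Storage: a pending regressor costs one coordinate.** For regret above $T^{1/(P+3)}$, it suffices to leading order to have room for the belief and one scalar per pending prediction. Evidence assembly needs only $O(\log\log T)$ bits.
- **Accumulation: learning competes with prediction.** Below that regret, storage no longer determines the exponent. With just enough bits to hold the belief and pending predictions at Bayes accuracy, the optimal regret is $T^{1/(2P+3)+o(1)}$.
- **Time: a clock is worth a polynomial factor.** Access to the time index does not change the exponent when $\mu\le P-1$. It strictly improves the exponent when $P^2/(P+1)<\mu<P+1$.

**Related work.** Bit lower bounds for copying and recall (Jelassi et al., 2024; Arora et al., 2024) count what must be stored, as does our first term. Ryabchenko et al. (2026) study delayed feedback with a limit on the number of tracked rounds, rather than on bits.

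Classical finite-memory inference, surveyed by Berg et al. (2024), mostly concerns limiting error. Cover (1969) showed the power of a free clock. Without one, Leighton and Rivest (1986) proved that the optimal limiting squared error for a coin's bias is $\Theta(1/W)$ with $W$ randomized states. Jain and Tyagi (2018) observed that few states are available near a typical parameter value. Our Lemma 1 extends that counting idea to pending predictions.

The closest finite-sample results concern one terminal decision. Braverman et al. (2020, 2021) show that $n$ coin flips require polynomially many states to detect a bias polynomially below $n^{-1/3}$, and that this threshold is sharp. The cube in our Lemma 3 reflects the same phenomenon. Wu et al. (2026) bound the Fisher information trace of a $W$-state estimator of a $p$-dimensional Gaussian mean by $2n(2\log W+p)/\log(n+2)$. When $W$ is a power of $n$, this bound is of order $n$ and cannot detect a polynomial loss. We obtain exact polynomial exponents when every prediction is scored and the same memory must also serve addressing.

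## 2 Setup

**Data-generating process.** We use the model of Arda et al. in whitened coordinates. Independently, $\theta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, $x_s\sim\mathcal N(0,I_p)$, and $\epsilon_s\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. At a matched step, $y_s=\theta^\top x_{\rho(s)}+\epsilon_s$; otherwise $y_s=0$. After reading $z_t=(x_{t+1},y_t,x_t)$, the predictor outputs $g_t$ as its prediction of $y_{t+1}$. There are three routes.

| Route | $\rho(s)$ | Matched steps | $\Delta$ | $Q$ |
|---|---|---|---|---|
| Trivial | $s$ | all | $1$ | $0$ |
| Positional | $s-K$ | $s>K$ | $K$ | $K-1$ |
| Content | last earlier step with the same key | $s>R$ | $2R$ | $R-1$ |

Under content routing, keys arrive in cycles that are independent uniform permutations of $R$ symbols, and $z_t$ also contains the keys of steps $t$ and $t+1$. The quantities $p,\Sigma,\sigma,K,R$ are fixed as $T\to\infty$.

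**Backlog.** Each route is injective, and every $s>\Delta$ is matched with $s-\rho(s)\le\Delta$. At most $Q$ steps $s\ge t+2$ have $\rho(s)\le t$, with equality for $t\ge\Delta$. These are the pending predictions: their regressors appear in no token after $z_t$. We set
$$P:=p+Q.$$

**Bayes regret.** Let $u_t:=\theta^\top x_{\rho(t+1)}$, with $u_t=0$ if $t+1$ is unmatched. The Bayes predictor is $g_t^{\rm Bayes}=\mathbb E[u_t\mid z_{1:t}]$, and its cumulative squared error for $u_t$ is $O(\log T)$ (Arda et al., 2026, App. F.1). Writing $e_t:=\mathbb E(g_t-u_t)^2$, orthogonality gives

$$\mathrm{Reg}_T(g):=\sum_{t\le T}\mathbb E(g_t-g_t^{\rm Bayes})^2=\sum_{t\le T}e_t-O(\log T).\tag{1}$$

The regret of a class is the infimum over its members.

### 2.1 Predictor classes

**Clocked predictors ($\mathcal F(W)$).** The state $m_t$ takes at most $W$ values, $m_0$ is fixed, and
$$(m_t,g_t)=f_t(m_{t-1},z_t,\varrho_t).$$
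Here the $\varrho_t$ are independent uniform seeds. The $f_t$ are arbitrary measurable maps and may depend on $T$.

**Clock-free predictors ($\mathcal F^\circ(W)$).** This is the subclass in which $f_t$ does not depend on $t$.

**Remark 1 (Architectural scope).** Any attention or SSM implementation that keeps $M$ bits between tokens belongs to $\mathcal F(2^M)$, whatever its depth, gates or weights. If it reads no external count or absolute position, it belongs to $\mathcal F^\circ(2^M)$. Our floors therefore cover both families and their hybrids. Our constructions are general finite-state predictors, and we do not claim that they lie in a particular neural class.

## 3 Clocked predictors: the exact exponent

For $\mu,D>0$, put
$$W_T:=\lceil T^{\mu/2}\rceil,\qquad \gamma_D(\mu):=\max\Big\{1-\frac\mu P,\ \frac{P+1-\mu}{D},\ 0\Big\}.$$
One unit of $\mu$ stores one bounded scalar to accuracy $T^{-1/2}$.

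**Theorem 1 (Exact exponent).** *For each of the three routes and every $\mu>0$,*
$$1+\mathrm{Reg}_T\big(\mathcal F(W_T)\big)=T^{\gamma_{2P+3}(\mu)+o(1)}.$$

We outline both directions here. Appendices A and B give the proofs.

**The floor.** Regret $T^\gamma$ means an average squared error of $\delta^2=T^{\gamma-1}$. On average only $O(Wr^P)$ states can predict the next few targets to accuracy $r$. Taking $r=\delta$ gives the first term.

To become $\delta$-accurate, the predictor must also use evidence from about $\delta^{-2}$ steps. Its squared error $r^2$ on those steps can be at most about $T^\gamma\delta^2$. A martingale argument shows that those steps must be spread over at least about $\delta^{-3}$ pairs of a time and a state. Hence $TWr^P\gtrsim\delta^{-3}$, which gives the second term.

**The construction.** The predictor learns $\theta$ one large-base digit at a time. To make room for an accumulator, it coarsens both its belief and its cached predictions. It frees more room by waiting for a time slot whose index encodes part of the coarse belief. A modular sum then reveals the new digit without the discarded ones. Finally, it relearns the discarded digits, which is cheaper than learning the new one.

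The two terms of the exponent meet at $\mu=P(P+2)/(P+3)$, where the regret is $T^{1/(P+3)+o(1)}$. Beyond this point, uneven errors like those of the construction are unavoidable.

**Corollary 1 (Error spikes).** *Let $P(P+2)/(P+3)<\mu<P+1$ and $\gamma_*=\gamma_{2P+3}(\mu)$. Suppose predictors in $\mathcal F(W_T)$ have regret $T^{\gamma_*+o(1)}$. For fixed $\kappa\in(0,1)$ and an independent uniform integer $t\in[T^{1-\kappa},T]$,*
$$\mathbb E(g_t-u_t)^4\ \ge\ T^{\gamma_*-o(1)}\big(\mathbb E(g_t-u_t)^2\big)^2.$$

**Architectural lessons.** The routed constructions of Arda et al. target regret of order $\sqrt T$, and their SSMs cache on the order of $pK$ or $pR$ scalars. Theorem 1 prices that regret exponent at $(\frac{p+Q}{4}+o(1))\log_2T$ bits. Dimension and backlog add because the belief can be applied to a regressor *before* it is cached. A lag of $K$ and a codebook of $K$ keys also have the same exponent, although they favor different architectures.

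## 4 Clock-free predictors: the value of time

The base classes of Arda et al. use the same update at every step, while their count-normalized extensions are given the elapsed time. The next result bounds what this information is worth to an arbitrary predictor.

**Proposition 1 (Clock-free pair).** *For each of the three routes and every $\mu>0$,*
$$T^{\gamma_{2P+1}(\mu)-o(1)}\ \le\ 1+\mathrm{Reg}_T\big(\mathcal F^\circ(W_T)\big)\ \le\ T^{\gamma_{2P}(\mu)+o(1)}.$$

**Architectural lessons.** For $\mu\le P-1$ and $\mu\ge P+1$, both bounds equal the clocked exponent. For $P^2/(P+1)<\mu<P+1$, the floor strictly exceeds it. In that range, every time-invariant architecture loses a polynomial factor against the clocked optimum. At $\mu=P$, for example, its regret is at least $T^{1/(2P+1)-o(1)}$.

## 5 Conclusion

We determined the memory–regret exponent of routed in-context regression. The route enters only through its backlog, and low regret requires memory to be shared over time between prediction and learning. The exact clock-free exponent for $P-1<\mu<P+1$ remains open, since the two bounds in Proposition 1 differ there.

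## References

- E. Arda, S. Cayci, A. Eryilmaz. A comparative analysis of attention versus state-space models for in-context learning. arXiv:2609.32341, 2026.
- S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. arXiv:2402.18668, 2024.
- T. Berg, O. Ordentlich, O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225, 2024.
- M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
- M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. FOCS, 2021.
- T. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- A. Jain, H. Tyagi. Effective memory shrinkage in estimation. ISIT, 2018.
- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.
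- A. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
- N. Krylov. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. *Siberian Math. J.*, 1976.
- F. T. Leighton, R. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 1986.
- R. Morris. Counting large numbers of events in small registers. *Commun. ACM*, 1978.
- A. Ryabchenko, I. Attias, D. Roy. Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711, 2026.
- Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

## A Floors: full statements and proofs

We first count accurate states (§A.1) and bound how often a martingale can move from a given location (§A.2). Section A.3 combines these bounds, and §A.4 derives the floors and Corollary 1. Constants $c,C$ depend only on the fixed problem parameters.

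### A.1 Blocks and accurate states

Let $\Pr_\theta$ and $\mathbb E_\theta$ refer to a fixed parameter. Choose a smooth density $\pi_0$ supported in $\Theta=\{1\le|\theta|\le2\}$, and let $\Pr_0$ and $\mathbb E_0$ refer to $\theta\sim\pi_0$. Since $\pi_0$ is at most a constant times the Gaussian prior, $\mathbb E_0Z\le C\,\mathbb EZ$ for every $Z\ge0$.

Extend the predictor beyond $T$, keeping the same rule if it is clock-free. Put $L=(p+1)\Delta$. *Block $i$* consists of the steps $iL<t\le(i+1)L$, and its error is
$$H_i:=\sum_{t\in\text{block }i}(g_t-u_t)^2.$$
For $i\ge1$, the *window* $w_i$ consists of the regressors and keys with indices from $iL+1-\Delta$ to $iL+1$. Block boundaries are cycle boundaries, and $L\ge2\Delta$. Hence, for fixed $\theta$:

- The windows have a common law, and $w_{i+1}$ is independent of the tokens and seeds through time $iL$.
- The evolution after time $iL$ depends on the past only through $(m_{iL},w_i)$. For a clock-free predictor, its conditional law does not depend on $i$.

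Call a window *good* if all its regressors have norm at most $C_0$, where $C_0$ is chosen so that this has probability at least $7/8$. For any state $m$, let $D_i(\theta,m,w)^2$ be the mean of $H_i$ given $\theta$ and $w_i=w$, when the predictor is restarted in state $m$ at time $iL$. Define
$$A_i(\theta,r):=\mathbb E_w\Big[\mathbf 1\{w\text{ good}\}\cdot\#\{m:D_i(\theta,m,w)\le r\}\Big].$$

Let $X_i$ be the $p\times p$ matrix whose rows are $x_{\rho(t+1)}$ for the last $p$ steps $t$ of block $i$. These regressors have distinct indices, all at least $iL+2$. Thus $X_i$ is a standard Gaussian matrix independent of $w_i$.

**Lemma 1 (Accurate states).** *For all $i\ge1$ and $r>0$, $\ \mathbb E_0A_i(\theta,r)\le CWr^P$.*

*Proof.* Fix $m$ and restart the predictor there. Let $\mathcal E$ be the event that $H_i\le4r^2$, that $\|X_i^{-1}\|\le C_1$, and that all $L$ labels of the block lie in $[-C_1,C_1]$. Suppose $\theta\in\Theta$, $w$ is good and $D_i(\theta,m,w)\le r$. Given $w_i=w$, the first condition fails with probability at most $1/4$. For large $C_1$, each of the others fails with probability at most $1/8$. Therefore
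$$\Pr\nolimits_0\big(w_i\text{ good},\ D_i(\theta,m,w_i)\le r\big)\le2\Pr\nolimits_0(\mathcal E).$$

To bound the right side, condition instead on all keys, all seeds, and the regressors with indices above $iL$. Then $X_i$ is fixed, and the block's predictions are functions of its label vector $y\in\mathbb R^L$ alone.

Let $v\in\mathbb R^Q$ list the targets $u_t$ of the predictions pending at time $iL$. All of these predictions are made in block $i$. Given $\theta$, we have $v\sim\mathcal N(0,|\theta|^2I_Q)$, whose density is at most $1$. Given $(\theta,v)$, the independent label noise bounds the density of $y$ by $(2\pi\sigma^2)^{-L/2}$. So $(\theta,v,y)$ has density at most $C$.

For fixed $y$, the event $\mathcal E$ confines $\theta$ to a ball of radius $2C_1r$ and $v$ to a ball of radius $2r$. Integrating over $y\in[-C_1,C_1]^L$ gives $\Pr_0(\mathcal E)\le Cr^{p+Q}$. Sum over $m$. ∎

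### A.2 Occupation and collision bounds

The first bound below is the usual local-time argument. The second yields a one-dimensional discrete analogue of the parabolic estimate of Krylov (1976).

**Lemma 2 (Occupation and collisions).** *Let $(Y_i,\mathcal G_i)$ be a martingale in $[-1,1]$. Let $\mathcal M_i\in\mathcal G_i$ be events on which $\mathbb E[\,|Y_{i+1}-Y_i|\mid\mathcal G_i]\ge h>0$. Partition $\mathbb R$ into cells $I$ of length $h/4$, and put $q_{i,I}=\Pr(\mathcal M_i,\,Y_i\in I)$. Then*
$$\sum_iq_{i,I}\le\frac4h\quad\text{for every }I,\qquad\qquad\sum_{i,I}q_{i,I}^2\le\frac4h.$$

*Proof.* For every $a$, the process $|Y_i-a|$ is a submartingale. On $\mathcal M_i\cap\{|Y_i-a|\le h/4\}$, the triangle inequality gives
$$\mathbb E[\,|Y_{i+1}-a|\mid\mathcal G_i]\ge\tfrac34h\ge|Y_i-a|+\tfrac12h.\tag{2}$$
Its total expected increase is at most $2$. Taking $a\in I$ proves the first bound.

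For the second, take an independent copy $(Y_i',\mathcal G_i',\mathcal M_i')$. Given both pasts, Jensen's inequality shows that the mean of $|Y_{i+1}-Y_{i+1}'|$ is at least the mean of $|Y_{i+1}-Y_i'|$. Apply (2) with $a=Y_i'$ when $\mathcal M_i$ and $\mathcal M_i'$ hold and the two values share a cell. This gives
$$\mathbb E|Y_{i+1}-Y_{i+1}'|\ge\mathbb E|Y_i-Y_i'|+\frac h2\sum_Iq_{i,I}^2.$$
Sum over $i$ and use $|Y_i-Y_i'|\le2$. ∎

### A.3 The accumulation bottleneck

**Lemma 3 (Accumulation bottleneck).** *Fix $\gamma,\eta>0$ with $\gamma+2\eta<1$, and put $\delta^2=T^{\gamma-1+2\eta}$. If $g\in\mathcal F(W)$ has $\sum_{t\le T}e_t\le T^\gamma$, there is $r>0$ such that*
$$r^2\le T^{1+o(1)}\delta^4,\qquad TWr^P\ge T^{-o(1)}\delta^{-3}.\tag{3}$$
*If $g$ is clock-free, then also $Wr^P\ge T^{-o(1)}\delta^{-1}$.*

*Proof.* **A bounded martingale.** Let $\hat\theta_i$ be $X_i^{-1}$ applied to the last $p$ predictions of block $i$. It is a function of the tokens and seeds, and
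$$|\hat\theta_i-\theta|\le\|X_i^{-1}\|\sqrt{H_i}.$$
Let $N\ge1$ be an independent geometric variable with success probability $T^{\eta-1}$, and put $n=\lfloor T/L\rfloor-1$. Then $\Pr(N\ge n)=T^{-\omega(1)}$, and
$$\mathbb E_0[H_N;\,N\le n]\le CT^{\gamma+\eta-1}=o(\delta^2).$$
Since $X_N$ has a fixed law, $\Pr_0(|\hat\theta_N-\theta|<\delta)\to1$.

Let $\Psi$ be $(\hat\theta_{N,1}-\theta_1)/\delta$ clipped to $[-1,1]$. Let $\mathcal G_i$ be generated by $\min(N,i)$ and the tokens and seeds through time $iL$. Define
$$Y_i=\mathbb E_\theta[\Psi\mid\mathcal G_i],\qquad b_i=\mathbb E_\theta[\,|Y_{i+1}-Y_i|\mid\mathcal G_i].$$
On $\{N<i\}$ we have $Y_i=\Psi$ and $b_i=0$. On $\{N\ge i\}$ we have $Y_i=\phi_i(\theta,m_{iL},w_i)$, where $\phi_i$ is defined at every state by restarting there. For a clock-free predictor, neither $\phi_i$ nor $D_i$ depends on $i$, because $N$ is memoryless.

**The martingale must move.** We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The score of block $i$ in direction $\theta_1$ is $\xi_i=\sigma^{-2}\sum_sx_{\rho(s),1}\epsilon_s$, summed over its matched steps. Fix $N$, the tokens and the seeds, and integrate by parts in $\theta_1$ against $\pi_0$ times the likelihood. Since $|\Psi|\le1$,
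$$\mathbb E_0\Big[\Psi\sum_{i=0}^N\xi_i\Big]\ge\frac{\Pr_0(|\hat\theta_{N,1}-\theta_1|<\delta)}{\delta}-\int|\partial_1\pi_0|\ge\frac1{2\delta}$$
for large $T$. The terms with $i=0$ or $i\ge n$ contribute $O(1)$.

Each $\xi_i$ is $\mathcal G_{i+1}$-measurable for fixed $\theta$ and is centered given $\mathcal G_i$. Therefore
$$\mathbb E_0[\Psi\xi_i;\,N\ge i]=\mathbb E_0[(Y_{i+1}-Y_i)\xi_i;\,N\ge i].$$
The $\xi_i$ have uniformly exponential tails. Truncating them at $\log^2T$ yields
$$\sum_{1\le i<n}\mathbb E_0b_i\ge\frac{c}{\delta\log^2T}.\tag{4}$$

**Choosing a scale.** Put $r_i^2=\delta^2+\mathbb E_\theta[H_{i+1}\mid\mathcal G_i]$. For large $T$,
$$\sum_{1\le i<n}\mathbb E_0r_i^2\le T\delta^2+CT^\gamma\le2T\delta^2.$$
Blocks with $b_i<1/T$ or $r_i>T$ thus contribute $O(1)$ to (4). Divide the rest into $O(\log^2T)$ dyadic classes according to $b_i$ and $r_i$. For some deterministic $h$ and $r$, the events and expected count
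$$\mathcal M_i=\{h\le b_i<2h,\ r\le r_i<2r\},\qquad V=\sum_{1\le i<n}\Pr\nolimits_0(\mathcal M_i)$$
satisfy
$$Vh\ge T^{-o(1)}\delta^{-1},\qquad Vh^2\le1,\qquad Vr^2\le2T\delta^2.\tag{5}$$
The middle inequality holds because $\sum_i\mathbb E_0b_i^2\le\sum_i\mathbb E_0(Y_{i+1}-Y_i)^2\le1$. It follows that
$$V\ge(Vh)^2\ge T^{-o(1)}\delta^{-2},\tag{6}$$
and hence $r^2\le T^{1+o(1)}\delta^4$.

**Few cells are occupied.** Fix $\theta$ and use the cells of Lemma 2. On $\mathcal M_i$, conditionally on $\mathcal G_i$, consider the four events
$$N\ge i+1,\quad w_{i+1}\text{ good},\quad|Y_{i+1}-Y_i|\le16h,\quad D_{i+1}(\theta,m_{(i+1)L},w_{i+1})\le6r.$$
They fail with probabilities at most $T^{\eta-1}$, $1/8$, $1/8$ and $1/9$, the last two by Markov's inequality. So they hold together with probability at least $1/2$.

Suppose $q_{i,I}>0$. Since $w_{i+1}$ is independent of $\mathcal G_i$, the following holds with probability at least $1/2$ over a fresh window $w$: the window is good, and some state $m$ satisfies
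$$D_{i+1}(\theta,m,w)\le6r,\qquad\operatorname{dist}\big(\phi_{i+1}(\theta,m,w),I\big)\le16h.$$
For fixed $w$, one state serves at most $130$ cells. Averaging over $w$, at most $260A_{i+1}(\theta,6r)$ cells have this property.

Cauchy–Schwarz and the second bound of Lemma 2 now give
$$\Big(\sum_{i,I}q_{i,I}\Big)^2\le\frac Ch\sum_{1\le i<n}A_{i+1}(\theta,6r).$$
Averaging over $\theta$ with Jensen's inequality and Lemma 1, we obtain
$$V^2h\le CTWr^P.\tag{7}$$
By (5) and (6), $V^2h\ge T^{-o(1)}\delta^{-3}$. This proves (3).

For a clock-free predictor, the set of cells with the property above does not depend on $i$. The first bound of Lemma 2 and Lemma 1 then give $Vh\le CWr^P$. Combine this with (5). ∎

### A.4 Proofs of the floors and Corollary 1

*Floors in Theorem 1 and Proposition 1.* Suppose $W=W_T$ and $\sum_te_t\le T^\gamma$ along a sequence of horizons, where $0<\gamma<1$.

Some block $1\le i\le n$ has $\mathbb E_0H_i\le CT^{\gamma-1}$. With probability at least $1/2$, its window is good and the actual state has $D_i\le C'T^{(\gamma-1)/2}$. Lemma 1 gives $1\le CWT^{P(\gamma-1)/2}$, so
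$$\mu\ge P(1-\gamma).$$

Eliminating $r$ from (3) gives $W\ge T^{-(P+2)/2-o(1)}\delta^{-(2P+3)}$. Letting $T\to\infty$ and then $\eta\to0$, we obtain
$$\mu\ge P+1-(2P+3)\gamma.$$
For a clock-free predictor, the same elimination gives $W\ge T^{-P/2-o(1)}\delta^{-(2P+1)}$, and therefore
$$\mu\ge P+1-(2P+1)\gamma.$$
Thus $\gamma\ge\gamma_{2P+3}(\mu)$ in general, and $\gamma\ge\gamma_{2P+1}(\mu)$ without a clock. By (1), these are the stated floors. ∎

*Proof of Corollary 1.* Run the proof of Lemma 3 with $\gamma=\gamma_*+\eta$ and small $\eta$. Since $\mu=P+1-(2P+3)\gamma_*$, the second inequality in (3) gives $r^2\ge T^{2\gamma_*-1-O(\eta)}$. In particular, $r\ge2\delta$ for large $T$.

Suppose the blocks $i\le T^{1-\kappa}$ contributed half of $V$. Restricting Lemma 2 to them would give (7) with $T^{1-\kappa}$ in place of $T$. Eliminating $r$ would then give $\mu\ge\mu+2\kappa-O(\eta)$, which is false for small $\eta$. So the later blocks contribute at least $V/2$.

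On $\mathcal M_i$ we have $\mathbb E_\theta[H_{i+1}\mid\mathcal G_i]\ge r^2/2$, and hence $\mathbb E_\theta[H_{i+1}^2\mid\mathcal G_i]\ge r^4/4$. Using Cauchy–Schwarz within blocks and then (6),
$$\sum_{T^{1-\kappa}\le t\le T}\mathbb E(g_t-u_t)^4\ge cVr^4\ge T^{3\gamma_*-1-O(\eta)}.$$
The average second moment over these times is at most $T^{\gamma_*-1+o(1)}$. Divide the display by the number of times, compare, and let $\eta\to0$. ∎

## B Constructions: full statements and proofs

We first reduce routing to belief maintenance (§B.1), then give the clocked (§B.2) and clock-free (§B.3) constructions. Put $\Lambda=\lceil\log T\rceil$, and let $\widetilde O$ hide constants and powers of $\Lambda$. *Random rounding* sends each coordinate independently to a neighboring grid point while preserving its mean.

### B.1 Evidence assembly and addressing

Let $\bar x_j$ be a random rounding of $x_j$ to $\mathbb Z^p$. For $s>\Delta$, let $\zeta_s$ be a random rounding of $\bar x_{\rho(s)}y_s$ to $\mathbb Z^p$. Given $\theta$ and the keys, injectivity makes these evidence atoms independent and identically distributed. They have mean $\theta$ and subexponential norm $O(1+|\theta|)$.

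A *belief machine* is a finite-state machine that reads the atoms. Its state, together with the time if it is clocked, determines an estimate $a_t\in[-6\Lambda,6\Lambda]^p$ and a *resolution* $\tau_t\in(0,1]$. Initially $a_t=0$ and $\tau_t=1$. Its *weight* is the maximum over time of the sum of $\tau^{-Q}$ over its states. Its *cost* is $\sum_{t\le T}\mathbb E(|a_t-\theta|^2+\tau_t^2)$.

**Lemma 4 (Routing reduction).** *A belief machine yields a predictor with $\widetilde O(\text{weight})$ states and regret $O(1+\text{cost})$. The predictor is clock-free if the machine is.*

*Proof.* If a regressor has norm above $\Lambda$, enter an absorbing state and predict $0$. This happens by time $T$ with probability $T^{-\omega(1)}$ and adds $o(1)$ to $\sum_te_t$.

Otherwise, store $\min(t,\Delta+1)$ and the last $\Delta+1$ keys and rounded regressors. This takes $\widetilde O(1)$ states. It suffices to follow the route and feed the atoms to the belief machine.

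After updating that machine at step $t$, proceed as follows.

1. If $t+1$ is unmatched, predict $0$. If $\rho(t+1)\ge t$, compute $a_t^\top x_{\rho(t+1)}$ from the token. Otherwise, output and delete the cached scalar for index $\rho(t+1)$.
2. If neither step $t$ nor step $t+1$ uses $x_t$, cache $a_t^\top x_t$.
3. Round every cached scalar to $\tau_t\mathbb Z$.

The cache holds at most $Q$ scalars of size $O(\Lambda^2)$. It therefore has $\widetilde O(\tau_t^{-Q})$ values, which proves the state bound.

A matched prediction differs from $a_j^\top x_{\rho(t+1)}$ by at most $\sum_{t-\Delta\le l\le t}\tau_l$, where $j=\min(t,\rho(t+1))\ge t-\Delta$. No atom through time $j$ uses $x_{\rho(t+1)}$. Given the keys, this regressor is thus independent of $(a_j,\theta)$. Apart from the absorbing event,
$$e_t\le C\sum_{t-\Delta\le l\le t}\mathbb E\big(|a_l-\theta|^2+\tau_l^2\big).$$
Sum over $t$ and use (1). ∎

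### B.2 Construction for Theorem 1

Fix integers $J,G\ge1$. For $0\le j\le J$, put
$$B=\lceil T^{1/(2J+2G)}\rceil,\qquad\delta_j=\Lambda B^{-j},\qquad n_j=\Lambda^2B^{2j},\qquad j'=(j-G)_+.$$
The procedure $\mathrm{Learn}(j)$ returns a point of $\delta_j\mathbb Z^p$. Call the result *correct* if it is within $\delta_j$ of $\theta$ in every coordinate. Reading a fine digit from a residue follows the idea of phase estimation (Kitaev, 1995).

$\mathrm{Learn}(0)$ returns $0$ at once. For $j\ge1$, $\mathrm{Learn}(j)$ has four stages.

1. **Learn.** Call $\mathrm{Learn}(j-1)$ to obtain $a$. Let $b$ be its nearest point in $\delta_{j'}\mathbb Z^p$. Using a fixed injection, encode $b$ as a *tag* with $B^{2G}$ values and a *remainder* with $O(B^{(pj'-2G)_+})$ values.
2. **Wait.** Divide global time into slots of length $pn_j$, assigned the tags cyclically. Hold $a$, with resolution $B^{-(j-1)}$, until a slot with the tag of $b$ begins.
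3. **Measure.** Erase $a$ and keep only the remainder. The clock supplies the tag throughout the slot, so use $b$ as the estimate, with resolution $B^{-j'}$. For each coordinate $l$ in turn, accumulate the sum $S_l$ of $n_j$ values $\zeta_{s,l}$ modulo $5Bn_j\delta_j=5\Lambda^3B^{j+1}$. This determines $k_l:=\lfloor S_l/(n_j\delta_j)+\frac12\rfloor$ modulo $5B$. Keep that residue and clear the accumulator.
4. **Relearn.** Erase the remainder, keep the $p$ residues, and call $\mathrm{Learn}(j-1)$ again to obtain $a'$. In coordinate $l$, return $\delta_j$ times the integer nearest to $a_l'/\delta_j$ that has the stored residue.

Calls and returns take no steps. The machine runs $\mathrm{Learn}(J)$ and then holds its result with resolution $B^{-J}$. It need not finish by time $T$.

Stage 4 changes each coordinate by at most $\frac52\delta_{j-1}$. Hence every returned point lies in $[-5\Lambda,5\Lambda]^p$, and $b\in[-6\Lambda,6\Lambda]^p$. In particular, $\mathrm{Learn}(j)$ has $O(B^{pj})$ possible results and $b$ has $O(B^{pj'})$ values, so the encoding in stage 1 exists.

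**Correctness.** Suppose $|\theta|_\infty\le\Lambda$, which fails with probability $T^{-\omega(1)}$. Then $\mathrm{Learn}(0)$ is correct. Each measurement begins at a stopping time, so Bernstein's inequality gives
$$\Pr\nolimits_\theta\big(|S_l/n_j-\theta_l|>\delta_j/2\big)\le2e^{-c\Lambda^2}.$$
Outside this event, $|\delta_jk_l-\theta_l|\le\delta_j$. If $a'$ is correct, then $|k_l-a_l'/\delta_j|\le B+1<5B/2$, so stage 4 recovers $k_l$.

There are at most $2^J$ measuring stages. All calls are therefore correct except with probability $T^{-\omega(1)}$. Since the estimates are bounded, the exceptional event adds $o(1)$ to the cost.

**Cost.** A wait lasts $\widetilde O(B^{2G+2j})$ steps and costs $\widetilde O(B^{2-2j})$ per step. A measuring stage lasts $\widetilde O(B^{2j})$ steps and costs $\widetilde O(B^{-2j'})$ per step. Holding the final result costs $\widetilde O(TB^{-2J})$ in all. The total is $\widetilde O(B^{2G+2})$.

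**Weight.** The call stack has a bounded number of configurations. At level $j$, the enclosing calls hold only residues, which have $O(B^{p(J-j)})$ values. Waiting states therefore have weight $O(B^{p(J-j)+P(j-1)})=O(B^{PJ})$. The final states also have weight $O(B^{PJ})$.

Measuring states have weight $\widetilde O(B^{E_j})$, where
$$E_j=\underbrace{p(J-j)+p}_{\text{residues}}+\underbrace{j+1}_{\text{accumulator}}+\underbrace{(pj'-2G)_+}_{\text{remainder}}+\underbrace{Qj'}_{\text{resolution}}.$$
If $pj'\le2G$, then $E_j\le p+1+PJ$. Otherwise $j'=j-G$, and
$$E_j=p+1+pJ+(Q+1)j-(P+2)G\le p+1+(P+1)J-(P+2)G.$$

By Lemma 4, the regret is $\widetilde O(T^{(G+1)/(J+G)})$ with $\widetilde O(T^{\mu'/2})$ states, where
$$\mu'=\frac{p+1+\max\{PJ,\ (P+1)J-(P+2)G\}}{J+G}.$$
Take any $\gamma\in(\gamma_{2P+3}(\mu),1)$. As $J,G\to\infty$ with $G/(J+G)\to\gamma$, the regret exponent tends to $\gamma$, and
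$$\mu'\to\max\{P(1-\gamma),\ P+1-(2P+3)\gamma\}<\mu.$$
Large fixed $J,G$ thus give predictors in $\mathcal F(W_T)$ with exponent arbitrarily close to $\gamma_{2P+3}(\mu)$. This completes the proof of Theorem 1. ∎

### B.3 Construction for Proposition 1

Keep the parameters of §B.2, but replace stages 1–3. For each coordinate $l$ in turn:

1. Call $\mathrm{Learn}(j-1)$ to obtain $a$. Keep $a_l$ and round the other coordinates to $\delta_{j'}\mathbb Z$. Use this estimate with resolution $B^{-j'}$.
2. Start a randomized counter, in the manner of Morris (1978). It advances with probability $B^{2-2j}$ per step and stops at $\Lambda^2B^2$.
3. While the counter runs, accumulate the sum $S_l$ of random integer roundings of $\zeta_{s,l}-a_l$, modulo $5Bn_j\delta_j$.
4. Keep $k_l:=\lfloor(a_l+S_l/n_j)/\delta_j+\frac12\rfloor$ modulo $5B$. Erase the estimate, counter and accumulator.

Then relearn as before. This machine never reads the time.

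**Correctness and cost.** The counter's duration $N$ is independent of the atoms and has mean $n_j$. Suppose $|\theta|_\infty\le\Lambda$ and $a$ is correct. Chernoff's and Bernstein's inequalities give, except with probability $Ce^{-c\Lambda^2}$,
$$|N/n_j-1|\le\frac1{4B},\qquad|S_l-N(\theta_l-a_l)|\le\frac{n_j\delta_j}4.$$
Since $|\theta_l-a_l|\le B\delta_j$, we get $|a_l+S_l/n_j-\theta_l|\le\delta_j/2$. There are at most $(p+1)^J$ measurements. Correctness follows as in §B.2, and the cost is $\widetilde O(B^{2G})$.

**Weight.** At level $j$, the exponents of $B$ contributed by the registers are:

- $p(J-j)+p$ for the residues;
- $j-1$ for $a_l$, $j+1$ for the accumulator, and $2$ for the counter;
- $(P-1)j'$ for the other coordinates and the resolution.

Their sum is $p+2+p(J-j)+2j+(P-1)(j-G)_+$. This is convex in $j$, so its maximum on $[0,J]$ occurs at an endpoint. Including the final states, the weight is $\widetilde O(B^E)$ with
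$$E=p+2+\max\{PJ,\ 2J+(P-1)(J-G)_+\}.$$
As $J,G\to\infty$ with $G/(J+G)\to\gamma$,
$$\frac E{J+G}\to\max\{P(1-\gamma),\ P+1-2P\gamma,\ 2(1-\gamma)\}.$$
The third term is at most the first when $P\ge2$ and equals the second when $P=1$. The limit is thus below $\mu$ whenever $\gamma>\gamma_{2P}(\mu)$. Lemma 4 completes the proof of Proposition 1. ∎
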